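# Slash-Dominant Heads Without Phases: A Short Proof of the RoPE Training Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng et al. (2026) study a two-layer transformer with Rotary Position Embedding (RoPE) trained by gradient descent. Their main theorem says that the first layer learns to attend to the previous token, the second learns to match features, and the loss becomes small. We give a short proof with the same iteration bounds. In the first stage, every update lies in one convex cone. In the second, a sign pattern of the gradient widens all logit gaps at once. The printed statement needs two qualifications. The second layer must not read label values, which the original proof takes for granted, and the loss bound needs a mild ceiling on the second learning rate. Counterexamples show that neither can simply be dropped.

## 1 Introduction

A *slash-dominant head* places its attention on one sub-diagonal of the attention matrix. At offset one, it forms the first half of an induction head (Olsson et al., 2022). Theorem 5.3 of Cheng et al. (2026) explains how such a head arises under RoPE. Its proof divides training into five phases, each with its own induction hypothesis, and uses about thirty lemmas and corollaries. This raises a question:

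> *Can each training stage be controlled by a single estimate that holds from its first step to its last?*

It can. Our proof consists of one gradient identity and, for each stage, one lemma and one induction.

**(i) An invariant cone.** A first-stage update raises the lag-one logit. The largest increase among the other logits, and their average absolute change, are smaller by a factor of order $K$, the number of features. Both properties survive addition of updates. Jensen's inequality then replaces all tracking of individual lags.

**(ii) A sign pattern.** Once the correct feature receives more attention than any other feature, the gradient raises the matching logits and lowers all the others. This already holds when the second stage begins. Errors from RoPE and from the first layer are proportional to the progress made, so they need no separate analysis.

> **Takeaway.** Neither stage needs phases, and the only concentration bound required is Chernoff's inequality for the feature counts.

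**Roadmap.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the model and the theorem. Section 5 explains exactly how the statement differs from the printed one. Appendices A–C contain the whole proof. Appendix D contains the counterexamples, which the proof does not use.

## 2 Related Works

**RoPE and slash patterns.** RoPE is due to Su et al. (2024). The model, the frequency condition and the theorem come from Cheng et al. (2026), whose proof is the only earlier one we know. We also take from them two observations, both proved again below. The frequency condition nearly decouples the lags, and the first-stage signal comes from label tokens attending to their own inputs.

**Induction heads.** Nichani et al. (2024) and Chen et al. (2024) analyze staged training with other positional encodings. Our row-by-row comparison of gradient entries through the softmax Jacobian follows Nichani et al. Muşat et al. (2025) reduce the dynamics using exact symmetries, which the present frequency condition does not supply.

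**Feature matching and margins.** Huang et al. (2023) treat one-layer feature matching in two phases. Lemma A.1 is essentially their gradient formula, and they also condition on balanced feature counts. Measuring progress by correlation with separating directions goes back to the perceptron (Novikoff, 1962). It has been applied to attention by Tarzanagh et al. (2023) and Vasudeva et al. (2024).

## 3 Preliminaries

**Rotations.** Given frequencies $(\theta_s)$, let $R_x$ be the block-diagonal matrix whose $s$-th $2\times2$ block rotates by $x\theta_s$. Then $R_x^\top R_y=R_{y-x}$ and $\|R_x-I\|\le |x|\max_s|\theta_s|$.

**Constants.** Fix an arbitrary $C_0\ge1$. Constants hidden in $O,\Omega,\lesssim,\gtrsim,\asymp$ depend only on $C_0$. The prompt length $N$ is always sufficiently large in terms of $C_0$.

## 4 Theoretical Study of the Two-Layer Model

### 4.1 Data Model

Let $v_1,\dots,v_K\in\mathbb R^{d_{\mathcal X}}$ be orthonormal. The inputs $x_1,\dots,x_n$ and the question $x_{\rm q}$ are independent and uniform on these features. The task vector $w$ is independent of them, with $\mathbb Ew=0$, $\mathbb Eww^\top=I$ and $\|w\|\le\sqrt{d_{\mathcal X}}$. The labels are $y_m=\langle w,x_m\rangle$.

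A prompt has $N=2n+1$ tokens. Each consists of a common unit vector $\mathbf c\in\mathbb R^{d_c}$ and a content part:
$$E_{2m-1}=(x_m,0,0),\qquad E_{2m}=(0,1,y_m),\qquad E_N=(x_{\rm q},0,0).$$
Both $d_c$ and $d_{\mathcal X}$ are even, and $d=d_c+d_{\mathcal X}+2$. We identify $x\in\mathbb R^{d_{\mathcal X}}$ with $(x,0,0)$.

### 4.2 Frequency Condition

The first $d_c/2$ frequencies act on the common part, through rotations $R^c_x$. The others act on the content part, through rotations $R_x$.

**Assumption 4.1.** The content frequencies satisfy $|\theta_s|\le C_0N^{-2}$. For some $C_1>0$ and $C_2\in\mathbb R$, the function $\Phi(x)=\sum_{s\le d_c/2}\cos(\theta_sx)$ satisfies
$$\big|\Phi(x)-C_1\mathbf 1\{x=0\}-C_2\big|\le C_0C_1/N\qquad\text{for all integers }|x|\le N.$$

For example, $d_c=2N$ and $\theta_s=2\pi s/(2N+1)$ give zero error, with $C_1=N+\frac12$ and $C_2=-\frac12$.

### 4.3 Network Architecture

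We use the reduced model of Cheng et al., with trainable query blocks $W^{(1)}$ and $W^{(2)}$. Put $\tilde{\mathbf c}=(1,0,\dots,1,0)$. The first layer has logits and scores
$$A_{ij}=\mathbf c^\top W^{(1)}R^c_{j-i}\tilde{\mathbf c},\qquad S_{ij}=\frac{e^{A_{ij}}}{\sum_{l\le i}e^{A_{il}}}\qquad(j\le i).$$
The second layer and the prediction are
$$u_i=E_N^\top W^{(2)}R_{i-N}\sum_{j\le i}S_{ij}E_j,\qquad p=\operatorname{softmax}(u),\qquad \hat y=\sum_{m\le n}p_{2m}y_m.$$
The attention paid to feature $k$ is $\mu_k=\sum_{m:\,x_m=v_k}p_{2m}$. Cheng et al. call it $\mathcal S^{(2)}_k$.

### 4.4 Training Settings

The loss is $L=\frac12\mathbb E(\hat y-\langle w,x_{\rm q}\rangle)^2$. Training starts from $W^{(1)}=0$ and $W^{(2)}=I$. Stage I takes $\tau_1+1$ gradient steps on $W^{(1)}$ with rate $\eta_1$. Stage II then takes $\tau_2+1$ gradient steps on $W^{(2)}$ with rate $\eta_2$.

The original proof uses, throughout Stage II, that the query is orthogonal to the label tokens (see the proof of its Lemma G.2). This does not follow from the other hypotheses. Case (a) below makes that convention explicit. Case (b) allows the entire block to be trained.

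**Assumption 4.2 (Label-blind second layer).** One of the following holds.

(a) The last two columns of $W^{(2)}$ are kept at their initial values.

(b) All of $W^{(2)}$ is trained, the last frequency $\theta_{d/2}$ is zero, and all third moments of $w$ vanish, as they do for symmetric $w$.

### 4.5 Main Theoretical Result

**Theorem 4.3 (Training dynamics).** Let Assumption 4.1 hold, let $\eta_1,\eta_2>0$, and suppose
$$\log N\le K\le N^{1/4},\qquad e^{-C_0K}\le\epsilon_1\le C_0N^{-1/2},\qquad K^3N^{-2}\le\epsilon_2\le C_0N^{-1/4}.$$
Put $\bar\eta=K\sqrt N/(200C_0)$.

**Stage I.** For some
$$\tau_1=O\left(\frac{KN\log N}{\eta_1C_1}+\frac{K\log(K^{-1}\epsilon_1^{-1})}{\epsilon_1\eta_1C_1}\right),$$
the trained first layer satisfies $S_{i,i-1}\ge1-\epsilon_1$ for all $2\le i\le N$.

**Stage II.** Let Assumption 4.2 also hold. For some
$$\tau_2=O\left(\frac{K^2\log K}{\eta_2}+\frac{K\log(K\epsilon_2^{-1/2})}{\eta_2\epsilon_2}\right)$$
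and every $k$, the trained model satisfies $(1-\mu_k)^2\le\epsilon_2$ with high probability given $x_{\rm q}=v_k$. The failure probability is at most $2Ke^{-n/(300K)}$ if $\eta_2\le\bar\eta$, and at most $2/K$ otherwise.

**Loss.** If moreover $\eta_2\le\bar\eta$, then $L\le\epsilon_2$ at the end of Stage II.

**Unseen tasks.** The trained attention does not depend on $w$. So on the same event, every task vector, including those outside the training distribution, satisfies
$$|\hat y-\langle w,x_{\rm q}\rangle|\le2\sqrt{\epsilon_2}\max_m|\langle w,v_m\rangle|.$$

## 5 Discussion

**Hypotheses removed.** We do not assume $\epsilon_2=\Omega(\epsilon_1)$ or $N\gg d$. Removing the latter matters, because it contradicts the frequency condition by Proposition 5.1(i) below. Read literally, the printed theorem is therefore vacuous.

**Ranges made explicit.** Our range for $K$ quantifies the hypothesis $N\gg\operatorname{poly}(K)\gg\operatorname{polylog}(N)$. The printed theorem gives no absolute lower bounds on the errors. Some floor on $\epsilon_2$ is necessary, since the question's feature may be absent from the prompt. The original proof carries $(KN\epsilon_1)^{-1}$ as an error term (its Induction Hypothesis F.3), so it works with $\epsilon_2\gtrsim\epsilon_1\gtrsim1/(KN)$. Our ranges include that regime.

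**The two qualifications.** Parts (ii) and (iii) show that the loss claim fails if Assumption 4.2 or the ceiling on $\eta_2$ is deleted.

**Proposition 5.1.**

(i) Assumption 4.1 implies $d_c\ge N-1-C_0^2$.

(ii) Let $K=\lceil\log^2N\rceil$, and train all of $W^{(2)}$ after Stage I. There is an admissible task distribution with $d_{\mathcal X}=o(N)$ such that, for every $\eta_2\in[N^{-1/2},N]$, the loss stays above $1/(3K)$ for $e^{\Omega(\log^2N)}$ steps.

(iii) Let Assumption 4.2 hold and let all content frequencies be zero. As $\eta_2\to\infty$, the iteration bound forces $\tau_2=0$, and then $\liminf L\ge1/(2K)$.

We do not determine which individual task distributions outside case (b) permit training the entire block. The original argument does not treat that question either.

## 6 Conclusion

An invariant cone accounts for the emergence of the slash-dominant head, and a sign pattern accounts for feature matching. Together they give the iteration bounds of Cheng et al. without a phase decomposition. In view of Proposition 5.1(i), a natural next problem is to find a frequency condition that suffices when $d\ll N$.

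## Appendix A. Notations and the Gradient Identity

Let $\mathcal G$ be the event that every feature occurs between $0.9n/K$ and $1.1n/K$ times among $x_1,\dots,x_n$. It is independent of $x_{\rm q}$. For binomial $X$, Chernoff's inequality gives $\mathbb P(|X-\mathbb EX|>0.1\,\mathbb EX)\le2e^{-\mathbb EX/300}$. Hence
$$\mathbb P(\mathcal G^c)\le2Ke^{-n/(300K)}\le N^{-2}.$$

Put $z_{2m}=x_m$, and $z_i=0$ for odd $i$. Define
$$\mu=\sum_ip_iz_i=\sum_{k=1}^K\mu_kv_k,\qquad\text{so that}\qquad\hat y=\langle w,\mu\rangle.$$
Since $\sum_k\mu_k\le1$, we have $\|\mu\|^2\le\max_k\mu_k$.

**Lemma A.1.** If $u$ does not depend on $w$, the loss averaged over $w$ is $\ell=\frac12\|x_{\rm q}-\mu\|^2$, and
$$\gamma_i:=-\frac{\partial\ell}{\partial u_i}=p_i\langle x_{\rm q}-\mu,\ z_i-\mu\rangle,\qquad\sum_i\gamma_i=0,\qquad|\gamma_i|\le2p_i.$$

**Proof.** Use $\mathbb Eww^\top=I$ and $\partial\mu/\partial u_i=p_i(z_i-\mu)$. These derivatives sum to zero. The vectors $x_{\rm q},z_i,\mu$ lie in the convex hull of $0,v_1,\dots,v_K$, which has diameter $\sqrt2$. ∎

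## Appendix B. Proof of Stage I of Theorem 4.3

### B.1 Roadmap of the Proof

The logits depend only on the lag, so write $A_{ij}=a_{i-j}$ with $a=(a_0,\dots,a_{N-1})$. For $i\ge2$ put
$$s_i=S_{i,i-1},\qquad\sigma_i=s_i(1-s_i),\qquad V=\sum_{i\text{ even}}\sigma_i.$$
The score $s_i=e^{a_1}/\sum_{r<i}e^{a_r}$ decreases in $i$, so it suffices to reach $1-s_N\le\epsilon_1$. We show that until then every update lies in the cone
$$\mathcal C=\Big\{a:\ \max_{r\ne1}a_r\le\frac{Ba_1}K,\quad\frac{\|a\|_1}N\le\frac{Ba_1}K\Big\},$$
where $B$ is the constant in the next lemma. This cone contains $0$ and is closed under addition.

### B.2 Stage I: One Gradient Step

**Lemma B.1.** There is a constant $B>0$ with the following property. If $a_1=\max_ra_r$ and $K\sigma_N\le V$, then the next increment $\Delta$ of $a$ lies in $\mathcal C$, and $\Delta_1\gtrsim\eta_1C_1V/(NK)$.

**Proof.** *Step 1: derivatives in the scores.* Since $W^{(2)}=I$, we have $u_i=\sum_jS_{ij}I_{ij}$ with $I_{ij}=E_N^\top R_{i-N}E_j$. Let $\chi_j=\mathbf 1\{E_j=E_N\}$.

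For even $j$, both $I_{ij}$ and $\chi_j$ vanish, because RoPE preserves the plane of the last two coordinates. For odd $j$, we have $|I_{ij}|\le1$ and $I_{ij}=\chi_j+O(1/N)$. Thus $u$ does not depend on $w$, $|u_i|\le1$, and $p_i\asymp1/N$.

On $\mathcal G$ it follows that every $\mu_k=O(1/K)$. Lemma A.1 then gives $\gamma_i=p_i(\chi_{i-1}+O(1/K))$ for $i\ge2$. Therefore
$$G_{ij}:=\mathbb E[\gamma_iI_{ij}]=\mathbb E[p_i\chi_{i-1}\chi_j]+O\Big(\frac{\mathbb E\chi_j}{NK}+\frac1{N^2}\Big).$$
The $\chi_j$ with odd $j<N$ are independent with mean $1/K$. So, for $i\ge2$,
$$G_{i,i-1}\asymp\frac1{NK}\ \ (i\text{ even}),\qquad|G_{NN}|\lesssim\frac1{NK},\qquad|G_{ij}|\lesssim\frac1{NK^2}\ \ \text{otherwise}.\tag{1}$$

*Step 2: derivatives in the lags.* Let $g=-\nabla_aL$. By the chain rule, row $1$ contributes nothing to $g$, and row $i\ge2$ contributes
$$S_{ij}\sum_{l\le i}S_{il}(G_{ij}-G_{il})$$
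to $g_{i-j}$. If $j\ne i-1$, maximality of $a_1$ gives $S_{ij}\le\min(s_i,1-s_i)\le2\sigma_i$. For such $j$ and even $i$, the large positive entry $G_{i,i-1}$ appears with a minus sign. Hence (1) yields
$$g_1\ge\Omega\Big(\frac V{NK}\Big)-O(\mathcal E),\qquad g_r\le O(\mathcal E)\ \ (r\ne1),\qquad\mathcal E:=\frac{\sum_{2\le i<N}\sigma_i+K\sigma_N}{NK^2}.$$

For $2\le i<N$ we have $1/s_{i+1}=1/s_i+e^{a_i-a_1}\le2/s_i$ and $1-s_i\le1-s_{i+1}$. Thus $\sigma_i\le2\sigma_{i+1}$. Charging each odd row to the next even row gives $\sum_{2\le i<N}\sigma_i\le3V$, so $\mathcal E\le4V/(NK^2)$. As $K$ is large,
$$g_1\gtrsim\frac V{NK},\qquad g_r\le O(g_1/K)\quad(r\ne1).\tag{2}$$
Adding a constant to all $a_r$ leaves $L$ unchanged, so $\sum_rg_r=0$. The one-sided bounds in (2) therefore also give
$$\|g\|_1=2\sum_r\max(g_r,0)=O(Ng_1/K).\tag{3}$$

*Step 3: the update.* We have $\nabla_{W^{(1)}}a_r=\mathbf c\,(R^c_{-r}\tilde{\mathbf c})^\top$. The inner product of these gradients for lags $r$ and $r'$ is $\Phi(r-r')$. Assumption 4.1, the identity $\sum_rg_r=0$ and (3) give
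$$\Delta_r=\eta_1\sum_{r'}\Phi(r-r')g_{r'}=\eta_1C_1\big(g_r+O(g_1/K)\big).$$
Thus $\Delta_1\asymp\eta_1C_1g_1$, and both claims follow from (2) and (3). ∎

### B.3 End of Stage I

Suppose that $a\in\mathcal C$ and $1-s_N>\epsilon_1$. Consider the odds
$$o_i=\frac{1-s_i}{s_i}=e^{-a_1}\sum_{r<i,\ r\ne1}e^{a_r}.$$
Since $a_1\ge0$ and $B/K\le\frac12$, the logit $a_1$ is maximal and $\epsilon_1<o_N\le Ne^{-a_1/2}$. Hence
$$a_1<2\log(N/\epsilon_1)=O(K).\tag{4}$$
The cone now gives $\max_{r\ne1}a_r\le O(1)$ and $\|a\|_1=O(N)$. By Jensen's inequality, for $i\ge N/2$,
$$N\gtrsim\sum_{r<i,\ r\ne1}e^{a_r}\ge(i-1)e^{-\|a\|_1/(i-1)}\gtrsim N.$$
So $o_i\asymp o_N$ for these rows, and therefore $\sigma_i=o_i/(1+o_i)^2\asymp\sigma_N$. It follows that $V\gtrsim N\sigma_N$. In particular $K\sigma_N\le V$, and Lemma B.1 applies.

Also $s_N\ge1/N$, so $\sigma_N\ge\frac12\min(1/N,\epsilon_1)$. We conclude that
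$$a+\Delta\in\mathcal C,\qquad\Delta_1\gtrsim\frac{\eta_1C_1}K\min(1/N,\epsilon_1).$$

Starting from $a=0$, this applies at every step until $1-s_N\le\epsilon_1$. By (4), that time is finite. Call it $\tau_1+1$. Applying (4) at time $\tau_1$ gives
$$\tau_1\lesssim\frac K{\eta_1C_1}\max(N,1/\epsilon_1)\log(N/\epsilon_1).$$
If $\epsilon_1\ge1/N$, this is within the first term of the stated bound. Otherwise $\log(N/\epsilon_1)\le3\log(K^{-1}\epsilon_1^{-1})$, and it is within the second. ∎

## Appendix C. Proof of Stage II and the Loss Bound of Theorem 4.3

### C.1 Stage II: Preliminary Development

**One problem per feature.** Given $x_{\rm q}=v_k$, the loss is a function $L_k$ of the query $q=W^{(2)\top}v_k$, and $L=\frac1K\sum_kL_k$. By orthonormality, each query follows gradient descent on its own $L_k$, in the trained coordinates. It starts at $v_k$ and has step size $h=\eta_2/K$. From now on we fix $k$ and condition on $x_{\rm q}=v_k$.

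**The labels drop out.** Let $\Pi$ set the last two coordinates to zero in case (a), and only the last coordinate in case (b). In both cases $\Pi$ commutes with $R_x$. If $q=\Pi q$, then
$$u_i=\langle q,\kappa_i\rangle,\qquad\kappa_i=R_{i-N}\sum_jS_{ij}\Pi E_j,$$
which does not depend on $w$.

The property $q=\Pi q$ persists during training. In case (a) this holds by definition. In case (b), the derivative of $L_k$ in the last coordinate is
$$\mathbb E\Big[\langle w,\mu-v_k\rangle\sum_ip_i\langle w,z_i-\mu\rangle\sum_jS_{ij}\langle w,z_j\rangle\Big].$$
It vanishes because the integrand is a cubic form in $w$. By Lemma A.1, the update in both cases is
$$q\leftarrow q+hF,\qquad F=\mathbb E\sum_i\gamma_i\kappa_i.$$

**Ideal keys.** Put $v_0=\Pi(0,1,0)$, which is orthogonal to the features and has norm $0$ or $1$. Define
$$\bar\kappa_1=x_1,\qquad\bar\kappa_{2m}=x_m,\qquad\bar\kappa_{2m+1}=v_0\qquad(1\le m\le n).$$
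We have $\|\kappa_i\|\le1$, and Stage I gives
$$\|\kappa_i-\bar\kappa_i\|\le2\epsilon_1+C_0/N\le\delta:=3C_0N^{-1/2}.$$

**Gaps.** Let $J=\{0,\dots,K\}\setminus\{k\}$, and define
$$b_m=\langle q,v_k-v_m\rangle\quad(m\in J),\qquad Z=Ke^{-b_0}+\sum_{m\in J\setminus\{0\}}e^{-b_m}.$$
Call $q$ *regular* if $\min_{m\in J}b_m\ge0.9$ and $\delta\|q\|\le0.1$. Initially all gaps equal $1$, so $q$ is regular and $K/e\le Z\le K$. We measure progress by
$$\Gamma=\mu_k\|v_k-\mu\|^2,\qquad D=\mathbb E[\Gamma\mathbf 1_{\mathcal G}]\le2.$$

### C.2 Stage II: One Gradient Step

**Lemma C.1.** There is $\zeta=O(K/N^2)$ such that every regular $q$ satisfies:

1. $Z\lesssim(1-\mu_k)/\mu_k\lesssim Z+K/N$ on $\mathcal G$;
2. $\min(Z^2,1/K)\lesssim D\lesssim Z^2+K^2/N^2$;
3. $\|F\|\le2D+\zeta$, and $\langle F,v_k-v_m\rangle\ge D/2-\zeta$ for all $m\in J$.

**Proof.** Work on $\mathcal G$. Each logit $u_i$ is within $0.1$ of $\langle q,\bar\kappa_i\rangle$.

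*Claim 1.* Relative to $\mu_k$, a feature $m\ne k$ has mass $\asymp e^{-b_m}$. The positions $3,5,\dots,N$ together have relative mass $\asymp Ke^{-b_0}$. Finally $p_1/\mu_k\lesssim K/N$, since $\langle q,x_1\rangle\le\langle q,v_k\rangle$. Adding these gives the claim.

*Claim 2.* By orthonormality,
$$(1-\mu_k)^2\le\|v_k-\mu\|^2\le2(1-\mu_k)^2.\tag{5}$$
With Claim 1, this gives the upper bound. Since $Z\le2K$, Claim 1 also gives $\mu_k\gtrsim1/K$. So $\Gamma\gtrsim1/K$ when $\mu_k\le\frac12$, and $\Gamma\gtrsim Z^2$ when $\mu_k>\frac12$.

*Claim 3.* For every feature $m\ne k$,
$$\frac{\mu_m}{\mu_k}\le\frac{1.1}{0.9}\,e^{0.2-0.9}<1.$$
Thus $\|\mu\|^2\le\mu_k$, and Lemma A.1 gives the sign pattern
$$\gamma_i=p_i\|v_k-\mu\|^2\ge0\quad\text{if }z_i=v_k,\qquad\gamma_i=p_i\big(\|\mu\|^2-\mu_k-\langle\mu,z_i\rangle\big)\le0\quad\text{if }z_i\ne v_k.$$
The first group sums to $\Gamma$, so the second sums to $-\Gamma$. Consequently
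$$\sum_i|\gamma_i|=2\Gamma,\qquad\sum_i\gamma_i\bar\kappa_i=\sum_{i:\,z_i\ne v_k}|\gamma_i|\,(v_k-\bar\kappa_i).$$

For all $m,m'\in J$ we have $\langle v_k-v_{m'},v_k-v_m\rangle\ge1$. Every $\bar\kappa_i$ in the last sum is such a $v_{m'}$, except $\bar\kappa_1$ when $x_1=v_k$. For that position, the AM–GM inequality and $p_1\lesssim\mu_kK/N$ give
$$|\gamma_1|\le p_1\|v_k-\mu\|\le\Gamma/4+O(K^2/N^2).$$
Replacing ideal keys by true keys changes the sum by at most $2\delta\Gamma$ in norm. Therefore, on $\mathcal G$,
$$\Big\|\sum_i\gamma_i\kappa_i\Big\|\le2\Gamma,\qquad\Big\langle\sum_i\gamma_i\kappa_i,\ v_k-v_m\Big\rangle\ge\frac\Gamma2-O\Big(\frac{K^2}{N^2}\Big)\mathbf 1\{x_1=v_k\}.$$
Off $\mathcal G$, the sum has norm at most $2$. Take expectations, using $\mathbb P(x_1=v_k)=1/K$ and $\mathbb P(\mathcal G^c)\le N^{-2}$. ∎

### C.3 End of Stage II

First suppose $\eta_2\le\bar\eta$, so that $h\delta\le0.015$.

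Note that $K/N\le\sqrt{\epsilon_2/K}$. By Claim 1, there is a constant $c>0$ such that every regular $q$ with $Z\le c\sqrt{\epsilon_2}$ satisfies
$$(1-\mu_k)^2\le\epsilon_2/2\quad\text{on }\mathcal G.\tag{6}$$
For a constant $C$ that is large in terms of $c$, take
$$T=\tau_2+1=\Big\lceil\frac{C\log N}{h\epsilon_2}\Big\rceil.$$
This does not depend on $k$. It meets the stated bound because $\log N\lesssim\log(K\epsilon_2^{-1/2})$. Our parameter ranges give $hT=O(N^2/K^2)$, and hence $hT\zeta=O(1/K)\le0.1$.

Index the iterates of this stage by $t$, starting from $0$, and put $\lambda_t=h\sum_{s<t}D_s$.

**The iterates stay regular.** Let $t\le T$, and suppose $q_0,\dots,q_{t-1}$ are regular. Summing Claim 3 gives, for $s\le t$,
$$b_m(t)\ge b_m(s)+\tfrac12(\lambda_t-\lambda_s)-0.1,\qquad\|q_t\|\le1.1+2\lambda_t.$$
In particular $b_m(t)\ge0.9$, and
$$Z_t\le2Z_s\,e^{-(\lambda_t-\lambda_s)/2}.\tag{7}$$
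The same inequalities hold at earlier times. So at any time $s<t$ with $\lambda_s\ge2\log N$, we have $Z_s\le2K/N$, and Claim 2 gives $D_s=O(K^2/N^2)$. The other times contribute at most $2\log N+2h$ to $\lambda_t$. Hence
$$\lambda_t\le2\log N+2h+O(hTK^2/N^2)=2h+O(\log N).$$
Thus $\delta\|q_t\|\le4h\delta+o(1)\le0.1$, and $q_t$ is regular.

**The target is reached.** Suppose $Z_T>c\sqrt{\epsilon_2}$. By (7), $Z_s>c\sqrt{\epsilon_2}/2$ for all $s\le T$. Since $\epsilon_2\lesssim1/K$, Claim 2 gives $D_s\gtrsim c^2\epsilon_2$. For large $C$ this forces $\lambda_T\ge2\log N$. Then (7) gives
$$Z_T\le2K/N\le2\sqrt{\epsilon_2/K}<c\sqrt{\epsilon_2},$$
a contradiction. So (6) holds at time $T$, which proves the Stage II claim.

**The loss.** By (5), $\ell\le(1-\mu_k)^2\le1$. Hence $L_k\le\epsilon_2/2+\mathbb P(\mathcal G^c)\le\epsilon_2$ for every $k$, and $L\le\epsilon_2$.

**Larger learning rates.** If $\eta_2>\bar\eta$, take $\tau_2=0$. Claim 2 gives $D_0\gtrsim1/K$, so $\zeta=o(D_0)$ and $\lambda:=hD_0\gtrsim N^{1/4}$. By Claim 3, after one step all gaps are at least $\lambda/3$, while $\delta\|q\|\le\delta(1+3\lambda)=o(\lambda)$. On $\mathcal G\cap\{x_1\ne v_k\}$, it follows that $1-\mu_k\le Ne^{-\lambda/4}\le\sqrt{\epsilon_2}$. This event has probability at least $1-2/K$.

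This completes the proof of Theorem 4.3. ∎

## Appendix D. Proof of Proposition 5.1

**Part (i).** We use a standard rank argument for perturbed identity matrices (cf. Alon, 2009). The $N\times N$ matrix $P=(\Phi(r-r'))_{r,r'}$ is the Gram matrix of the vectors $R^c_r\tilde{\mathbf c}$, so its rank is at most $d_c$. The matrix $Q=P-C_1I-C_2\mathbf 1\mathbf 1^\top$ acts as $-C_1I$ on $\ker P\cap\mathbf 1^\perp$, which has dimension at least $N-d_c-1$. Therefore
$$C_1^2(N-d_c-1)\le\|Q\|_F^2\le C_0^2C_1^2.$$

**Part (ii).** *The tasks.* Let the features be the first $K$ coordinate vectors, and put $M=N^{0.45}$. Let $\xi_1$ equal $2$ with probability $\frac15$ and $-\frac12$ otherwise. Let $\xi_2,\dots,\xi_K$ be uniform signs, with all coordinates independent. Set $(w_1,\dots,w_K)=M\xi$ with probability $M^{-2}$, and $0$ otherwise.

Let $d_{\mathcal X}$ be the least even integer that is at least $(K+3)M^2$. Give the remaining coordinates of $w$ independent uniform signs and a common magnitude, chosen so that $\|w\|^2=d_{\mathcal X}$. Then $\mathbb Ew=0$ and $\mathbb Eww^\top=I$. Among the first $K$ coordinates, the only nonzero third moment is $\mathbb Ew_1^3=\frac32M$.

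*The first step.* Condition on $x_{\rm q}=v_1$, and put $z_0=0$. The full key $\tilde\kappa_i=R_{i-N}\sum_jS_{ij}E_j$ has last coordinate $\langle w,z_{i-1}\rangle+O(\delta M)$. Its other coordinates have norm $O(1)$. At $q=v_1$, the scores $p_i\asymp1/N$ do not depend on $w$, and
$$-\nabla L_1=\mathbb E\Big[\langle w,v_1-\mu\rangle\sum_ip_i\langle w,z_i-\mu\rangle\tilde\kappa_i\Big].$$
Put $\nu=\sum_ip_iz_{i-1}$. One of $z_i,z_{i-1}$ is always zero, so the last coordinate of this vector is
$$-\tfrac32M\,\mathbb E[(1-\mu_1)\mu_1\nu_1]+O(\delta M).$$
This is negative and of order $M/K^2$, because $\mu_1,\nu_1\asymp1/K$ on $\mathcal G$. The other coordinates have norm $O(1)$.

Put $\Lambda=hM^2/K^2$. Then $\Lambda\ge N^{1/3}$ and $1+h=o(\Lambda)$. After one step, every even position has logit $o(\Lambda)$, while a position following a label $-M$ has logit $\Omega(\Lambda)$. Both statements hold throughout the ball of radius $1/M$ around the new query, since the keys have norm $O(M)$.

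*Training stalls.* Outside an event of probability $2^{1-K}+\mathbb P(\mathcal G^c)=e^{-\Omega(K)}$, either all labels vanish or some label equals $-M$. In both cases, $\hat y$ and $\nabla_q\hat y$ have size at most $e^{-\Omega(\Lambda)}$ on this ball. On the exceptional event they are polynomially bounded in $N$.

Thus $L_1=\frac12-o(1)$ and $\|\nabla L_1\|\le e^{-\Omega(K)}$ on the ball. Since $h\le N$, the query stays there for $e^{\Omega(K)}$ steps. During that time $L\ge L_1/K>1/(3K)$.

**Part (iii).** At $q=v_k$, Lemma C.1 gives $\langle F,v_k-v_m\rangle>0$ for all $m\in J$. Suppose $x_1=v_k$, so that $\kappa_1=v_k$. For $i\ge2$, the key $\kappa_i$ is a convex combination of $v_0,\dots,v_K$ with weight at least $S_{i2}>0$ on $v_0$. Hence $\langle F,\kappa_1-\kappa_i\rangle>0$.

After one step, letting $\eta_2\to\infty$ gives $p_1\to1$, so $\mu\to0$ and $\ell\to\frac12$. The event $x_1=x_{\rm q}$ has probability $1/K$, which proves the claim. ∎
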